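# Learning Plane Patterns by a Weighted Count

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Fannes and Ramon showed that plane and planar patterns with at most $s$ vertices are PAC learnable from a number of examples linear in $s$. The difficulty lies in proving that there are only exponentially many such patterns. We give a short proof from first principles. Every connected plane graph receives an explicit weight, and deleting one edge shows that the weights sum to at most $\frac12+\frac14+\frac14$. This gives fewer than $72^s$ patterns, where the original argument uses $472^s$. The proof needs no triangulation, spanning tree, encoding or enumeration formula, and does not use Euler's formula. We also shorten the proofs of the negative results for patterns of unbounded size.

**Categories and Subject Descriptors:** I.2.6 [Artificial Intelligence]: Learning; G.2.2 [Discrete Mathematics]: Graph Theory

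**Keywords:** PAC Learning, Plane Graphs, Planar Graphs, Counting

## 1. INTRODUCTION

A segmented picture or a floor plan is a graph drawn in the plane, and an object in it is a smaller plane graph. How many labeled pictures does a learner need in order to recognize an unknown object? The main theorem of Fannes and Ramon [9, Theorems 3 and 4, Corollary 1] says that a sample linear in the number $s$ of vertices of the object suffices, and that learning is efficient when $s$ is fixed.

By Occam's razor [1], a bound of $c^s$ on the number of patterns gives a sample bound with leading term $(s\ln c)/\epsilon$. The leading term stated in [9] is $(s\ln 472)/(2\epsilon\ln 2)$. To recover it, one needs $c\le 472^{1/(2\ln2)}\approx84.9$.

Let us first review the known ways of counting. The argument in [9] invokes the bound $59^s$ of Santos and Seidel [12] on triangulations of a point set, and then chooses a subset of the edges. This leaves a gap. The bound concerns one fixed point set, and for $s\ge15$ no set of $s$ points carries straight-line drawings of all planar graphs on $s$ vertices [6].

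The standard elementary argument is due to Turán [14]. It walks around a spanning tree and writes down a code of four bits per edge, from which the graph is then reconstructed. With Euler's formula this gives $c=4096$. Better constants come from completing the graph to a triangulation and paying a factor $8^s$ for the choice of edges. The code of He, Kao and Lu [11], built on canonical orderings, then gives $c=128$. Tutte's exact enumeration of triangulations [15] gives $c=2048/27\approx75.9$. Of these three arguments, only the last reaches the required constant. Much sharper results are known for abstract planar graphs [3], including Stufler's recent asymptotic formula [13], but they need considerably more machinery.

In this paper we obtain $c=72$ by one induction with two cases. The two cases are those of Tutte's root-edge deletion [16]; see [4, Section 3.1] for an exposition. In exact enumeration they lead to a functional equation with a divided difference, because a new face cannot be longer than the outer boundary permits. For an upper bound we can ignore this restriction, provided that each graph is weighted exponentially in its perimeter. The sum over all face lengths is then a geometric series, and no equation is left to solve. Bounding a positive recursion by a supersolution is a standard device. Our contribution is the weight that makes it settle this problem in a few lines.

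Section 2 fixes the terminology, and Section 3 proves the main theorem. Sections 4 and 5, which that proof does not use, treat unbounded patterns and ambiguous labels. Section 6 concludes.

## 2. PRELIMINARIES

### 2.1 Graph Theory

**Plane graphs.** Graphs are finite and simple. A *plane graph* is a graph drawn in the plane without crossings, and a graph is *planar* if it has such a drawing. We identify plane graphs that differ by an orientation-preserving homeomorphism of the plane. Identifying mirror images as well would only lower our counts. The unbounded face is the *outer face*. An edge is a *bridge* if its removal disconnects its component, which happens exactly when the same face lies on both of its sides.

**Roots.** Each face of a connected plane graph is bounded by a closed walk. The *length* of the face is the number of steps in this walk, so a bridge counts twice. The *perimeter* $p(G)$ is the length of the outer face, whose walk we follow clockwise. A *corner* is the angle between two consecutive steps of a boundary walk. A *rooted graph* is a connected plane graph with one marked corner in its outer face. The single vertex has one corner and perimeter $0$.

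**Patterns.** As in [9], patterns and examples are 2-connected. For planar graphs, $H\preceq G$ means that $G$ has a subgraph isomorphic to $H$. For every fixed $H$, this can be decided in time $O(|V(G)|)$ [8].

For plane graphs, $H\sqsubseteq G$ means that $G$ contains a copy of the plane graph $H$ whose bounded faces are faces of $G$. This can be decided in time $O(|V(H)||V(G)|)$ [7]. Indeed, the bounded faces of $H$ cover its edges and are linked through shared edges, so the image of one directed edge determines the whole copy.

### 2.2 Computational Learning Theory

A pattern $H$ defines the concept that labels an example $G$ positive when $H\sqsubseteq G$ (in the plane setting) or $H\preceq G$ (in the planar setting). The learner receives independent examples from an unknown distribution, labeled by an unknown target concept. A hypothesis is *consistent* if it reproduces all these labels. Its *error* is the probability that it mislabels a fresh example.

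**Definition 1.** A concept class is *PAC learnable* if there is a learner which, given $\epsilon,\delta\in(0,\frac12)$, draws $m(\epsilon,\delta)$ examples and returns, with probability at least $1-\delta$, a concept of the class with error at most $\epsilon$. This must hold for every target and every distribution. The class is *efficiently* PAC learnable if the running time is polynomial in $1/\epsilon$, $1/\delta$ and the size of the examples.

A set of examples is *shattered* if each of its labelings is produced by some concept. A class that shatters arbitrarily large finite sets is not PAC learnable [2]. We use this fact only in Section 4.

## 3. LEARNING PLANE AND PLANAR PATTERNS OF BOUNDED SIZE

We first count the patterns and then derive the learning results.

**Definition 2.** The *weight* of a rooted graph $G$ is
$$w(G)=36\cdot\frac{3^{\,p(G)}}{72^{\,|V(G)|}}.$$

**Lemma 1.** *The weights of all rooted graphs sum to at most $1$. Consequently, there are at most $72^s/36$ connected plane graphs with at most $s$ vertices, and the same bound holds for connected planar graphs.*

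PROOF. Let $W_k$ be the total weight of the rooted graphs with at most $k$ edges. The single vertex has weight $\frac12$, so $W_0=\frac12$. Assume that $W_k\le1$. Let $G$ have between $1$ and $k+1$ edges, and delete the edge $e$ that follows the root corner on the outer walk.

- *The edge $e$ is a bridge.* Two components remain, each in the outer face of the other. Call them $A$ and $B$, with $A$ containing the root vertex, and root each at the corner where $e$ was attached. The pair $(A,B)$ determines $G$: join the two root corners by an edge. Since $p(G)=p(A)+p(B)+2$, we have
$$w(G)=\tfrac14\,w(A)\,w(B).$$
These graphs therefore have total weight at most $\frac14W_k^2\le\frac14$.

- *The edge $e$ is not a bridge.* Its other side is a bounded face, of length $\ell\ge3$ because $G$ is simple. Root $A=G-e$ at the corner containing the old root corner. The outer walk of $A$ is that of $G$, with its first step $e$ replaced by the other $\ell-1$ steps of this face. So the pair $(A,\ell)$ determines $G$: draw an edge that encloses the first $\ell-1$ steps. Since $p(A)=p(G)+\ell-2$, we have
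$$w(G)=3^{2-\ell}\,w(A).$$
As $A$ is not the single vertex, these graphs have total weight at most $\left(W_k-\frac12\right)\sum_{\ell\ge3}3^{2-\ell}\le\frac12\cdot\frac12$.

Adding the single vertex gives $W_{k+1}\le\frac12+\frac14+\frac14=1$, which completes the induction.

A rooted graph with at most $s$ vertices weighs at least $36/72^s$, so there are at most $72^s/36$ of them. Every connected plane graph can be rooted, and every planar graph can be drawn. ∎

**Theorem 1 (main theorem).** *Let $s$ be a positive integer. The plane patterns with at most $s$ vertices are PAC learnable, and so are the planar patterns with at most $s$ vertices. In both settings it suffices to return any pattern of the class that is consistent with*
$$m\ \ge\ \frac1\epsilon\left(s\ln72+\ln\frac1\delta\right)$$
*examples.*

PROOF. We apply the union bound of [1]. A consistent pattern exists, namely the target. A fixed pattern of error greater than $\epsilon$ is consistent with probability at most $(1-\epsilon)^m\le e^{-\epsilon m}$. By Lemma 1, the probability that some such pattern is consistent is at most
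$$\frac{72^s}{36}\,e^{-\epsilon m}\le\delta. \tag{1}$$
∎

**Corollary 1.** *For fixed $s$, both classes are efficiently PAC learnable, in time $O\!\left(\frac{\bar n}{\epsilon}\ln\frac1\delta\right)$, where $\bar n$ is the average number of vertices of the examples drawn.*

PROOF. The patterns form a fixed finite list. Test each of them on each example with the linear-time tests of Section 2.1. ∎

As in [9], the cited tests serve only to make the running time linear. Trying all injective vertex maps already takes polynomial time.

**Comparison of constants.** The sample bound printed in [9] is
$$m\ge\frac{1}{2\epsilon\ln2}\left(s\ln472+\ln\frac1\delta\right). \tag{2}$$
Theorem 1 lowers the coefficient of $s/\epsilon$ from about $4.44$ to about $4.28$. In the video example of [9], with $s=22$, $\epsilon=0.33$ and $\delta=0.01$, it asks for 300 frames instead of 306. Substitution shows that (2) itself implies (1) whenever $\ln(1/\delta)\le s/2+12$.

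For very small $\delta$, however, no learner achieves (2), so its coefficient of $\ln(1/\delta)$ has to be corrected. To see this, take $s\ge4$ and $\epsilon=\frac1{10}$. Let an example be the cycle $C_3$ with probability $\frac19$ and the cycle $C_5$ otherwise. The targets $C_3$ and $C_4$ cannot be told apart on a sample consisting only of copies of $C_5$. For one of these targets, the learner therefore mislabels $C_3$ with probability at least $\frac12(\frac89)^m$. This forces $m\ge8\ln\frac1{2\delta}$, whereas the right side of (2) is less than $7.22\ln\frac1\delta+45s$.

**Other pattern classes.** The proof of Theorem 1 uses neither 2-connectivity nor the definition of containment. It applies to all connected patterns under any matching rule. Disconnected patterns are covered on replacing $72$ by $144$: every plane graph arises from a connected one on the same vertices by deleting bridges, and there are at most $s-1$ bridges.

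## 4. PATTERNS OF UNBOUNDED SIZE

We next give short proofs of the two results showing that the size bound matters [9, Theorems 5 and 6]. Both proofs store information in the lengths of faces.

**Theorem 2.** *Neither the class of all plane patterns nor the class of all planar patterns is PAC learnable.*

PROOF. Fix $k\ge1$ and put $N=2^k+2$. Assign distinct lengths $\ell_A\in\{N,\dots,2N-3\}$ to the $2^k$ sets $A\subseteq\{1,\dots,k\}$. Form $G_i$ by gluing polygons edge to edge in a row, using one $\ell_A$-gon for each $A$ that contains $i$. A cycle enclosing two or more of these polygons has length at least $2N-2$. Hence, in both settings, the cycle of length $\ell_A$ occurs in $G_i$ exactly when $i\in A$. So $\{G_1,\dots,G_k\}$ is shattered. ∎

The next reduction keeps the marked cycles of [9]; Haussler [10] proved earlier hardness results of this kind for structured examples. We give each literal a marker of its own length and exchange the roles of clauses and variables. This removes the need for orientation markers and for a different base in each positive example.

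**Theorem 3.** *It is NP-complete to decide whether some plane pattern is consistent with a given set of labeled plane graphs.*

PROOF. If no example is positive, a long cycle is consistent. Otherwise a consistent pattern is no larger than a positive example and can be checked in polynomial time. So the problem is in NP.

We reduce from satisfiability of formulas in conjunctive normal form [5]. Identify the literals on $k$ variables with the elements of $U=\{3,\dots,2k+2\}$. For $A\subseteq U$, the *flower* $F(A)$ consists of a *core* polygon with sides $0,\dots,2k+2$, together with an $a$-gon, the *petal* $a$, attached outside along side $a$ for each $a\in A$. The examples are as follows.

- The flower $F(U)$ is positive.
- For each clause $C$, the flower $F(U\setminus C)$ is negative.
- For each pair $a,\bar a$ of complementary literals, the graph obtained by gluing $F(U\setminus\{a\})$ and $F(U\setminus\{\bar a\})$ along their sides numbered $1$ is positive.

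Face lengths force any copy of a flower to send its core to a core, and its petal $a$ to the petal $a$ of that core. So $F(B)$ is consistent exactly when $B$ meets every clause and contains no complementary pair. Such a set $B$ exists exactly when the formula is satisfiable.

It remains to consider a consistent pattern that is not a flower. It occurs in $F(U)$, and its bounded faces are linked through shared edges, so it is a single petal $a$. It occurs in no negative example, so $a$ belongs to every clause. The formula is again satisfiable. ∎

## 5. LEARNING FROM AMBIGUOUS LABELS

In the ambiguous setting of [9, Theorem 8], the vertices, edges and faces of a pattern carry labels from a finite alphabet $\Sigma$, and those of an example carry subsets of $\Sigma$. A copy of the pattern must send each element to one whose set contains its label.

**Theorem 4.** *Labeled plane patterns with at most $s$ vertices are PAC learnable from*
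$$m\ge\frac1\epsilon\left(s\ln\left(72|\Sigma|^6\right)+\ln\frac1\delta\right)$$
*ambiguous examples.*

PROOF. By Euler's formula, a pattern has at most $3s$ edges and $2s$ faces, and hence at most $|\Sigma|^{6s}$ labelings. Multiply the count in (1) by this factor. ∎

## 6. DISCUSSION

The linear sample bound follows from two facts about an edge on the outer face. If it is a bridge, the two remaining pieces determine the graph. If it is not, the remaining graph and one face length do, and the gain in perimeter pays for specifying that length.

We do not claim that $72$ is the true growth rate. The induction also counts insertions that would create parallel edges, or that are longer than the available boundary. Allowing these impossible insertions is what keeps the proof short.
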